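\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\title{Soft Forster Transforms and Optimal Learning of Halfspaces\\ in Every Monotone Noise Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

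\begin{document}
\maketitle

\begin{abstract}
The smallest error that an efficient distribution-free learner can guarantee for noisy halfspaces is understood in a few noise models, each through arguments of its own. We determine it, within the Statistical Query (SQ) framework, in every model that confines $\Pr[y=1\mid x]$ to an interval moving monotonically with $w\cdot x$. These models include random, Massart, class-dependent and adversarial noise, noise confined to a slab, and exact or misspecified monotone single-index models. We give one algorithm, which is told nothing about the model, draws $\poly(d/\eps)$ samples, runs in polynomial time, and has error at most $V+\eps$. Here $V$ is the value of an explicit finite optimization problem. We then show that in the same model no efficient SQ algorithm achieves error $V-\eps$. Both results hold for every bounded loss. The algorithm tests only for linear correlations, after a soft version of the Forster transform. The main step in its analysis turns any instance that defeats these tests into one that defeats all efficient SQ algorithms.
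\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background and Motivation}

This paper asks how much label noise costs an efficient learner of halfspaces when the distribution of the examples is arbitrary. For Massart noise, the answer came from a sequence of algorithms and lower bounds designed for that model. A small change in the model, such as giving the two classes different noise bounds or letting the bound vary with the distance to the hyperplane, raises the question again. We settle it for a broad family of models at once, with a single algorithm.

\paragraph{Halfspaces and Label Noise}
Three models are well understood. If every label is flipped with the same probability, error $\opt+\eps$ is achievable in polynomial time~\cite{BFKV96}, where $\opt$ is the error of the best halfspace. If labels are corrupted adversarially, even weak learning is believed to be hard~\cite{Dan16}. In the Massart model, each label is flipped with an unknown probability $\eta(x)\le\eta<1/2$. Diakonikolas, Gouleakis and Tzamos~\cite{DGT19} obtained error $\eta+\eps$ in this model. Diakonikolas, Kane and Tzamos~\cite{DKT21} used Forster transforms~\cite{For02} to make the sample size independent of the bit complexity of the examples, and later made the running time strongly polynomial~\cite{DTK23}. On the other side, the SQ lower bounds of~\cite{CKMY20,DK22} were sharpened by Nasser and Tiegel~\cite{NT22}, who showed that $\eta$ cannot be improved. Cryptographic evidence of hardness appears in~\cite{DKMR22}.

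A second line of work lets the noise depend on $w\cdot x$. A regression function $u(w\cdot x)$ with an unknown monotone link $u$ can be learned efficiently under Lipschitz and boundedness assumptions~\cite{Kal04,KS09,KKKS11}. Massart-type perturbations of odd links are treated in~\cite{CKMY20} under a Lipschitz assumption, and in~\cite{CKST24} for a known link under a margin assumption. The following definition keeps only the monotonicity that these models share.

\begin{definition}[Monotone Noise Model]\label{def:model}
A \emph{monotone noise model} is a sequence $\I=(I_1,\dots,I_m)$ of $m\ge2$ intervals $I_j=[L_j,U_j]\subseteq[0,1]$ with $L_1\le\dots\le L_m$ and $U_1\le\dots\le U_m$. A distribution $\D$ on $\R^d\times\{0,1\}$ \emph{obeys} $\I$ if there are $w\in\R^d$ and $-\infty=\theta_0<\theta_1<\dots<\theta_m=\infty$ such that
\[
f(x):=\Pr[y=1\mid x]\in I_j \qquad\text{whenever}\qquad \theta_{j-1}\le w\cdot x<\theta_j .
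\]
We call $j$ the \emph{band} of $x$. The joint distribution $P$ of the band and the label is the \emph{profile} of $\D$.
\end{definition}

Random classification noise is the model $(\{\eta\},\{1-\eta\})$, Massart noise is $([0,\eta],[1-\eta,1])$, and adversarial noise is $([0,1],[0,1])$. The model $(\{0\},[0,1],\{1\})$ allows arbitrary noise in a slab around the hyperplane. If all intervals are points, we obtain single-index models. We place no bound on $m$. For finitely supported distributions, the definition therefore covers every constraint $L(w\cdot x)\le f(x)\le U(w\cdot x)$ with nondecreasing $L$ and $U$. The model says what the adversary is allowed to do, and the profile says how much of it was done. For a two-band model, the profile is the confusion matrix of the target halfspace. We can now state the question of this paper.

\begin{center}
\emph{Given a monotone noise model and a profile,\\ what is the smallest error that an efficient learner can guarantee?}
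\end{center}

\subsection{Our Results and Techniques}

We allow any \emph{loss} $\ell(\alpha,y)\in[0,1]$, where the action $\alpha$ ranges over a compact set and $\ell$ is continuous in $\alpha$. Let
\[
H(v)=\min_\alpha\big[(1-v)\,\ell(\alpha,0)+v\,\ell(\alpha,1)\big],
\]
and let $\alpha_\ell(v)$ be a minimizer. For misclassification error, $H(v)=\min(v,1-v)$. The answer to our question is the value of a game in which an adversary divides the data into pools, and the learner finds out only which pool a point belongs to.

\begin{definition}[Value of a Profile]\label{def:value}
A \emph{hierarchy} on $[1,m]$ is a family of ranges obtained by starting from $[1,m]$ and recursively splitting each range $[l,r]$ with $r>l+1$ into $[l,s]$ and $[s,r]$, for some $l<s<r$. All ranges that occur in this process belong to the family.

A \emph{pool} is a nonzero measure $\omega$ on $[m]\times\{0,1\}$ such that, in each band $j$ of positive mass, the fraction of label $1$ lies in $I_j$. We write $|\omega|$ for its mass and $v(\omega)$ for its overall fraction of label $1$. The pool is \emph{concealed} if, for some range $[l,r]$ of the hierarchy, it is supported on the bands $l,\dots,r$ and $v(\omega)\in I_l\cup I_r$. We define
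\[
V_\ell(\I,P)=\max\ \sum_i|\omega_i|\,H(v(\omega_i)),
\]
where the maximum is over all hierarchies and all decompositions $P=\sum_i\omega_i$ into concealed pools.
\end{definition}

For misclassification error and a fixed hierarchy, this is a linear program. Our main result is that $V_\ell(\I,P)$ is exactly what efficient SQ algorithms can achieve.

\begin{theorem}[Main Result]\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There is an algorithm that draws $n=\poly(d,1/\eps,\log(1/\delta))$ samples from a distribution $\D$ on $\Z^d\times\{0,1\}$ with examples of bit complexity at most $b$, runs in $\poly(n,b)$ time, and outputs $h:\Z^d\to[0,1]$. With probability at least $1-\delta$, for every monotone noise model $\I$ that $\D$ obeys, with profile $P$, and for every loss $\ell$,
\[
\E\big[\ell(\alpha_\ell(h(x)),y)\big]\le V_\ell(\I,P)+\eps .
\]
The algorithm can also be run with $\poly(d,b,1/\eps)$ statistical queries of tolerance $1/\poly(d/\eps)$.
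\item Fix $\I$, a profile $P$, a loss $\ell$ and $\eps>0$. For all large $d$ there is a family of distributions on $\Z^d\times\{0,1\}$, of bit complexity $\poly(\log d)$, that obey $\I$ and have profiles within total variation distance $\eps$ of $P$, with the following property. For some $T=d^{\Omega(\log d/(\log\log d)^2)}$, every SQ algorithm that makes at most $T$ queries of tolerance at least $1/T$ has, on some member of the family, loss at least $V_\ell(\I,P)-1/T$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

The algorithm is not given $\I$, $P$ or $\ell$, and its complexity does not depend on $m$. The theorem has the same form as Raghavendra's theorem for constraint satisfaction~\cite{Rag08}: one basic relaxation is optimal for a whole family of problems, because its bad instances can be converted into hard ones.

\paragraph{Consequences}
In Section~\ref{sec:app} we evaluate $V$ in several models. Let $p=\Pr[y=1]$, and consider misclassification error.
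\begin{itemize}[leftmargin=*]
\item If negative examples are flipped with probability at most $\eta_-$ and positive ones with probability at most $\eta_+$, where $\eta_\pm<1/2$, the optimal error is
\[
\min\Big\{p,\ 1-p,\ \frac{\eta_-(1-\eta_+-p)+\eta_+(p-\eta_-)}{1-\eta_--\eta_+}\Big\}.
\]
The case $\eta_-=\eta_+$ recovers the learning theorem of~\cite{DKT21} and the threshold $\eta$ of~\cite{NT22}.
\item If adversarial noise is confined to a slab of mass $\pi$, the optimal error is $\min\{p,1-p,\pi\}$.
\item If all intervals have length at most $\rho$, the learner comes within $2\rho+\eps$ of the best predictor that knows the band. This needs no margin, norm or Lipschitz assumption.
\item In a model with $L_1<1/2<U_m$, error $\opt+\eps$ is efficiently achievable if and only if every interval is a point.
\end{itemize}

Three remarks delimit the theorem. First, part (b) is an unconditional SQ lower bound, and we do not claim that its instances are hard for other algorithms. Second, its instances obey $\I$ exactly but match $P$ only up to $\eps$. This is necessary, since an exactly noiseless halfspace can be learned by linear programming. Third, Definition~\ref{def:model} does not restrict the thresholds. A model that does, for example by requiring a Lipschitz or odd link, may admit smaller error.

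\paragraph{Why Linear Tests Suffice}
Our algorithm refines a predictor $h$ until, on each level set of $h$, the label is uncorrelated with every linear function. In particular, it is uncorrelated with $w\cdot x$. This is a weak condition, and on a given instance it may leave structure that tests of higher degree would find. The main step of the paper, Proposition~\ref{prop:uncross}, shows that the level sets can nevertheless be recombined into concealed pools, with the same profile and no smaller loss. The difficulty is that different level sets may need their bands to lie at conflicting scales, whereas all pools must use the same hierarchy. We find one cut at which the \emph{total} residual vanishes, remove the imbalance of the individual level sets in pairs, and recurse on both sides. The recombination is a garbling in the sense of Blackwell~\cite{Bla53}, so it works for all losses at once.

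\paragraph{Why Concealed Pools Are Hard}
We reveal the pool of each example and hide its band in the low-order digits of a modular inner product, as in Regev's cryptosystem~\cite{Reg05}. A polynomial of low degree reads the band, except on a rare overflow event on which it takes a huge value. If the overflow points had a different label frequency from the rest of the pool, a linear test would find them. Concealment lets us send them to a band $l$ or $r$ in which the frequency of the pool is legal. The hierarchy lets us make this band long enough to hold them. Using a polynomial feature map and assigning its tails to the noise is an idea from~\cite{Dan16,DK22}, and hiding the label in a tiny shift follows~\cite{NT22}.

\paragraph{Soft Forster Transforms}
It remains to test for linear correlation on an arbitrary distribution. The error must be small relative to the size of the linear function, which may vary over many scales. Outlier removal achieves this at a cost that grows with the bit complexity~\cite{BFKV96,DV04}. The insight of~\cite{DKT21} is to rescale points instead of removing them. A Forster transform, however, may rescale different points by very different factors. This is harmless when the target error is the same $\eta$ everywhere, but it distorts the profile. We use factors in $(0,1]$ that are close to $1$ on average.

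\begin{theorem}[Scale-Free Calibration]\label{thm:cal}
Let $\D$ be any distribution on $\Z^d\times\{0,1\}$ with examples of bit complexity at most $b$, and let $B\in\Z_+$. There is an algorithm that draws $n=\poly(d,1/\eps,\log(1/\delta))$ samples, runs in $\poly(n,b,B)$ time, and outputs $h:\Z^d\to[0,1]$. With probability at least $1-\delta$, there is a weight function $c:\Z^d\to[0,1]$ with $\E[c(x)]\ge1-\eps$ such that, for every value $v$ of $h$ and every affine function $g$,
\begin{equation}\label{eq:cal}
\big|\E[c(x)(y-v)g(x)\mid h(x)=v]\big|\le\eps\,\E\big[c(x)|g(x)|\ \big|\ h(x)=v\big]+2^{-B}\|g\|_2 .
\end{equation}
The algorithm can also be run with $\poly(d,b,B,1/\eps)$ statistical queries of tolerance $1/\poly(d/\eps)$.
\end{theorem}

For bounded tests and additive error, this is multicalibration~\cite{HKRR18}, and we use the same outer loop. Related refinement procedures appear in~\cite{Kal04,CKMY20}. The use of one calibrated predictor for many losses is due to~\cite{GKRSW22}; see~\cite{GGKS23,HTY24} for single-index models. Our transform is a regularized M-estimator of scatter~\cite{Mar76,KT91}, and is close in spirit to the leverage score reweighting of~\cite{CLMMPS15}.

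\subsection{Preliminaries}

We write $[m]=\{1,\dots,m\}$, $N=d+1$ and $\bar x=(1,x)\in\R^N$. An affine function $g(x)=g\cdot\bar x$ is identified with its coefficient vector. The identity matrix is $\mathrm{Id}$, and $\preceq$ is the Loewner order. The marginal of $\D$ on the examples is $\D_X$; it has finite support because the bit complexity is bounded. We take $\eps$ to be the reciprocal of an integer.

A statistical query~\cite{Kea98} of tolerance $\tau$ is a function $q(x,y)\in[-1,1]$. It may be answered by any number within $\tau$ of $\E_\D[q]$. To answer queries from samples we use the following consequence of the VC inequality (see~\cite{DL01}), obtained by integrating over thresholds.

\begin{fact}\label{fact:vc}
Let $\mathcal F$ be a class of functions into $[-1,1]$ whose superlevel sets form a class of VC dimension $k$. With probability $1-\delta$, the empirical means over $O((k+\log(1/\delta))/\tau^2)$ samples are within $\tau$ of the true means, for all functions in $\mathcal F$ simultaneously.
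\end{fact}

The function $H$ is a minimum of affine functions with slopes in $[-1,1]$. It is therefore concave and $1$-Lipschitz on $\R$, and it is nonnegative on $[0,1]$.

A hierarchy has $2m-3$ ranges and contains every range $[j,j+1]$. Hence a pool supported on one band is always concealed, and decompositions as in Definition~\ref{def:value} exist. Merging two pools that are concealed by the same endpoint of the same range gives a concealed pool and does not decrease the objective. Thus $4m$ pools suffice, and the maximum is attained by compactness.

\section{Scale-Free Calibration: Proof of Theorem~\ref{thm:cal}}\label{sec:cal}

For an invertible $N\times N$ matrix $A$ and a distribution on examples, define
\[
c_A(x)=\frac1{\sqrt{1+\|A\bar x\|_2^2}},\qquad z_A(x)=c_A(x)\,A\bar x,\qquad M(A)=\E[z_A(x)z_A(x)^T].
\]
Note that $\|z_A\|_2^2=1-c_A^2<1$. Without the $1$ under the square root, $z_A$ would be the usual Forster normalization. We will make $M(A)$ close to a \emph{small} multiple of the identity, which forces $c_A$ to be close to $1$ on average. A regularizer $\lambda$ takes care of distributions that lie mostly in a proper subspace.

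\begin{proposition}[Soft Forster Transform]\label{prop:soft}
Let $\beta,\lambda\in(0,1)$ be reciprocals of integers. Suppose that, for any $A$, we can obtain the entries of $M(A)$ to within $\beta/(16N)$. Then in time $\poly(d,b,1/\beta,\log(1/\lambda))$ we can find an invertible rational matrix $A$ such that $\E[1-c_A]\le3\beta N$ and, for every affine $g$,
\begin{equation}\label{eq:soft}
\|A^{-T}g\|_2\le(4/\beta)\,\E\big[c_A(x)|g(x)|\big]+2\sqrt{\lambda/\beta}\;\|g\|_2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $G(A)=M(A)+\lambda AA^T$. We first find $A$ with
\begin{equation}\label{eq:G}
(\beta/4)\,\mathrm{Id}\preceq G(A)\preceq3\beta\,\mathrm{Id}.
\end{equation}
Start from $A=\mathrm{Id}$. We know $G(A)$ to within $\beta/16$ in spectral norm. An approximate eigenvalue computation therefore either certifies~\eqref{eq:G}, or finds a unit vector $e$, proportional to a rational vector, with $e^TG(A)e\le\beta/2$ or $e^TG(A)e\ge2\beta$. We then replace $A$ by $(\mathrm{Id}+\sigma ee^T)A$, with $\sigma=1/2$ or $\sigma=-1/3$ respectively, and repeat.

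\paragraph{Termination}
Consider the potential
\[
\Psi(A)=\E\ln(1+\|A\bar x\|_2^2)+\lambda\|A\|_F^2-\beta\ln\det(A^TA).
\]
With $s=(1+\sigma)^2-1$, one step changes $\Psi$ by
\[
\E\ln\big(1+s(e\cdot z_A)^2\big)+s\lambda\,e^TAA^Te-\beta\ln(1+s)\ \le\ s\,e^TG(A)e-\beta\ln(1+s).
\]
In the two cases this is at most $(\frac58-\ln\frac94)\beta$ and $(\ln\frac94-\frac{10}9)\beta$, and both are less than $-\beta/6$. We have $\Psi(\mathrm{Id})=O(b+N)$. Applying $\lambda u-\beta\ln u\ge\lambda u/2-\ln(2/\lambda)$ to the squared singular values of $A$ gives $\Psi(A)\ge\lambda\|A\|_F^2/2-N\ln(2/\lambda)$. So there are $O((b+N\log(2/\lambda))/\beta)$ steps, and $\|G(A)\|_2$ stays polynomially bounded. The direction of $e$ can thus be specified with logarithmically many bits per coordinate. The matrix $A$ is a product of polynomially many rational matrices of polynomial size, and has polynomial size itself.

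\paragraph{Correctness}
By~\eqref{eq:G}, $\E[1-c_A]\le\E[1-c_A^2]=\mathrm{tr}\,M(A)\le3\beta N$. Next let $u=A^{-T}g$, so that $c_A(x)g(x)=u\cdot z_A(x)$. Since $|u\cdot z_A|\le\|u\|_2$,
\[
(\beta/4)\|u\|_2^2\le\E[(u\cdot z_A)^2]+\lambda\|g\|_2^2\le\|u\|_2\,\E[c_A|g|]+\lambda\|g\|_2^2 .
\]
Solving this quadratic inequality for $\|u\|_2$ gives~\eqref{eq:soft}.
\end{proof}

Inequality~\eqref{eq:soft} reduces testing all affine functions with relative error to testing the $N$ bounded coordinates of $z_A$. Algorithm~\ref{alg:cal} does this on every level set, and uses a failed test to improve the predictor.

\begin{algorithm}[H]
\caption{Scale-Free Calibration}\label{alg:cal}
\begin{algorithmic}[1]
\State Let $\beta=\eps/(12N)$, $\gamma=\eps\beta/(8N)$, $\lambda=4^{-B}$, $K=64/(\eps\gamma^2)$, and $h\equiv0$.
\Loop
\State For each $v\in\{0,1/K,\dots,1\}$, estimate $\Pr[h=v]$ to within $\eps/(16(K+1))$. Call $v$ \emph{heavy} if the estimate is at least $\eps/(8(K+1))$.
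\For{each heavy $v$}
\State Obtain $A_v$ by applying Proposition~\ref{prop:soft} to $\D_X$ conditioned on $h=v$.
\State Estimate each coordinate of $\E[(y-v)z_{A_v}(x)\mid h=v]$ to within $\gamma/4$.
\State Call $v$ \emph{violated} if some estimate has absolute value at least $\gamma$. In that case, let $\hat z_v(x)\in[-1,1]$ be that coordinate of $z_{A_v}(x)$, multiplied by the sign of the estimate and computed to within $\gamma/4$.
\EndFor
\State If the violated values have total estimated mass at most $\eps/4$, return $h$.
\State On each violated level set, replace $h(x)$ by $v+(\gamma/2)\hat z_v(x)$, clipped to $[0,1]$ and rounded to the nearest multiple of $1/K$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:cal}]
Assume first that all estimates have the stated accuracy. On a violated level set we have $\E[(y-v)\hat z_v\mid h=v]\ge\gamma/2$. Adding $(\gamma/2)\hat z_v$ therefore lowers the conditional squared error by at least $\gamma^2/4$, and clipping can only lower it further. If the algorithm does not stop, the violated level sets have mass at least $\eps/8$. Rounding costs at most $1/K$. So each round lowers $\E[(y-h)^2]$ by at least $\eps\gamma^2/32-1/K=1/K$, and there are at most $K+1$ rounds. The running time, and the time to evaluate $h$, are polynomial.

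At termination, set $c=c_{A_v}$ on each level set that is heavy and not violated, and $c=0$ elsewhere. Then $\E[1-c]\le3\eps/16+5\eps/16+3\beta N\le\eps$. Inequality~\eqref{eq:cal} is trivial on level sets where $c=0$. On the others, its left side equals
\[
\big|(A_v^{-T}g)\cdot\E[(y-v)z_{A_v}\mid h=v]\big|\le2\gamma\sqrt N\,\|A_v^{-T}g\|_2\le(\eps\beta/4)\,\|A_v^{-T}g\|_2 ,
\]
and~\eqref{eq:cal} follows from~\eqref{eq:soft}.

It remains to obtain the estimates. A heavy level set has mass at least $\eps/(16(K+1))$. It is thus enough to know, to within $1/\poly(d/\eps)$, the means of the functions
\[
\one\{h=v\},\qquad\one\{h=v\}\,(z_A)_i(z_A)_j,\qquad\one\{h=v\}\,(y-v)(z_A)_i .
\]
This proves the claim about statistical queries. To use samples instead, draw a fresh sample in each round, so that $h$ is independent of it. Fix $h$ and $v$. For each value of $y$, a superlevel set of one of these functions is a Boolean combination of the set $\{h=v\}$ and $O(1)$ inequalities of degree at most two in $x$. As $A$, $i$, $j$ and the threshold vary, these sets form a class of VC dimension $O(N^2)$. By Fact~\ref{fact:vc} and a union bound over values and rounds, $\poly(d,1/\eps,\log(1/\delta))$ samples answer all the queries, however many matrices $A$ are tried. This uniform convergence argument follows~\cite{DKT21}.
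\end{proof}

\section{From Level Sets to Concealed Pools: Proof of Theorem~\ref{thm:main}(a)}\label{sec:upper}

We first treat exact calibration, in a setting that no longer involves the dimension. Let $J_j=[L'_j,U'_j]$, $j\in[m]$, be real intervals with nondecreasing endpoints. Let $\Omega$ be a finite set in which each point $x$ has a band $j(x)$, a \emph{rate} $\varphi(x)\in J_{j(x)}$, and a \emph{position} $t(x)\in\R$. Assume that points in later bands have strictly larger positions. For a nonzero measure $\nu$ on $\Omega$, define
\[
v(\nu)=\frac1{|\nu|}\int\varphi\,d\nu,\qquad\Cov(\nu)=\int(\varphi-v(\nu))\,t\,d\nu .
\]
Subtracting a constant from $t$ does not change $\Cov(\nu)$. We say that a range $[l,r]$ \emph{conceals} $\nu$ if $\nu$ is supported on the bands $l,\dots,r$ and $v(\nu)\in J_l\cup J_r$. Measures of mass zero are dropped without comment.

\begin{proposition}[Uncrossing]\label{prop:uncross}
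Let $l<r$, and let $\nu_1,\dots,\nu_k$ be measures supported on the bands $l,\dots,r$ with $\Cov(\nu_i)\le0$ for all $i$. Then there are a hierarchy on $[l,r]$ and a finite decomposition $\sum_i\nu_i=\sum_{i'}\omega_{i'}$, with each $\omega_{i'}$ concealed by a range of the hierarchy, such that for every concave function $H$,
\[
\sum_{i'}|\omega_{i'}|\,H(v(\omega_{i'}))\ \ge\ \sum_i|\nu_i|\,H(v(\nu_i)).
\]
\end{proposition}

\begin{proof}
We use induction on $r-l$, and restrict $\Omega$ to the bands $l,\dots,r$. Write $v_i=v(\nu_i)$. The measures with $v_i\in J_l\cup J_r$ are concealed by $[l,r]$, and we set them aside. If none remain, we are done. Since every mean lies in $[L'_l,U'_r]$, the remaining measures satisfy
\begin{equation}\label{eq:between}
U'_l<v_i<L'_r .
\end{equation}

\paragraph{Finding a Balanced Cut}
A \emph{cut} at $\theta\in\R$ is a function $\chi:\Omega\to[0,1]$ that equals $1$ where $t<\theta$, equals $0$ where $t>\theta$, and is constant where $t=\theta$. The cuts are totally ordered and form a continuous path from $0$ to $1$. A cut divides a measure $\nu$ into a left part $\nu^{\mathrm L}=\chi\nu$ and a right part $\nu^{\mathrm R}=(1-\chi)\nu$. The \emph{imbalance} of $\nu$ is
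\[
S_\chi(\nu)=\int(\varphi-v(\nu))\,d\nu^{\mathrm R}=\int(v(\nu)-\varphi)\,d\nu^{\mathrm L}.
\]
Let $S(\chi)=\sum_iS_\chi(\nu_i)$. Exchanging the order of integration gives
\begin{equation}\label{eq:integral}
\int_{-\infty}^\infty S(\one\{t<\theta\})\,d\theta=\sum_i\Cov(\nu_i)\le0 .
\end{equation}
Consider the cuts $\chi_-=\one\{j(x)=l\}$ and $\chi_+=\one\{j(x)<r\}$. By~\eqref{eq:between}, $S(\chi)\ge0$ whenever $\chi\le\chi_-$ or $\chi\ge\chi_+$. Moreover, $\chi_-=\one\{t<\theta\}$ for all $\theta$ in an interval of positive length. So by~\eqref{eq:integral}, $S$ cannot be positive on all cuts between $\chi_-$ and $\chi_+$. By continuity, there is a cut $\chi$ with $\chi_-\le\chi\le\chi_+$ and $S(\chi)=0$.

If $r=l+1$, then $\chi=\chi_-$. But in this case~\eqref{eq:between} forces every $\nu_i$ to have mass in band $l$, so $S(\chi_-)>0$. This contradiction shows that no measures remain when $r=l+1$, which is the base case.

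Now let $r>l+1$. Fix the cut $\chi$ and its location $\theta$. Since $\chi_-\le\chi\le\chi_+$, there is a band $s$ with $l<s<r$ such that all left parts lie in the bands $l,\dots,s$ and all right parts lie in the bands $s,\dots,r$. We split the range $[l,r]$ at $s$. By monotonicity of the intervals,
\begin{equation}\label{eq:sides}
\varphi\le U'_s\ \text{ on left parts},\qquad\varphi\ge L'_s\ \text{ on right parts}.
\end{equation}
We will recombine the $\nu_i$ without decreasing $\sum|\nu|H(v(\nu))$. Each new measure will be supported on $[l,s]$ or on $[s,r]$, and will either be concealed by that range or have $\Cov\le0$. The induction hypothesis, applied on each side to the measures of the second kind, then completes the proof.

\paragraph{Balanced Measures}
Suppose that $S_\chi(\nu_i)=0$. If $v_i\in J_s$, both parts of $\nu_i$ have mean $v_i$ and are concealed. If $v_i>U'_s$, then~\eqref{eq:sides} gives $\nu_i^{\mathrm L}=0$, so $\nu_i$ is supported on $[s,r]$ and we keep it as it is. The case $v_i<L'_s$ is symmetric.

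\paragraph{Unbalanced Measures}
The positive and negative imbalances have the same total. By splitting each $\nu_i$ into finitely many scalar multiples of itself, we can therefore group the unbalanced measures into pairs $(\nu,\mu)$ with $S_\chi(\nu)=-\sigma$ and $S_\chi(\mu)=\sigma>0$. Fix such a pair, and let $v=v(\nu)$ and $u=v(\mu)$. The left part of $\nu$ contains a rate above $v$ and its right part contains a rate below $v$, so $v\in J_s$ by~\eqref{eq:sides}.

We may assume that $u\ge v$. Otherwise we negate all positions and rates and reverse the order of the bands, which preserves covariances and imbalances. We replace the pair by three measures.

The first is $\omega_1=\nu^{\mathrm L}+\mu^{\mathrm L}$. The two imbalances cancel, so
\[
\int\varphi\,d\omega_1=v\,|\nu^{\mathrm L}|+u\,|\mu^{\mathrm L}| .
\]
Hence $v(\omega_1)\ge v\ge L'_s$, and $v(\omega_1)\le U'_s$ by~\eqref{eq:sides}. Thus $[l,s]$ conceals $\omega_1$.

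For the second, let $\nu^-$ be the restriction of $\nu^{\mathrm R}$ to $\{\varphi<v\}$, and let
\[
\Delta=\int(u-\varphi)\,d\nu^-\ \ge\ \int(v-\varphi)\,d\nu^{\mathrm R}=\sigma .
\]
The measure $\tilde\omega=\mu^{\mathrm R}+(\sigma/\Delta)\nu^-$ has mean $u$ and satisfies $\tilde\omega\le\mu^{\mathrm R}+\nu^{\mathrm R}$. Let $\omega_2$ be $\tilde\omega$ scaled down to have mass $|\mu^{\mathrm R}|$. If $u\in J_s$, then $[s,r]$ conceals $\omega_2$. Otherwise $u>U'_s$, and
\[
\Cov(\tilde\omega)=\Cov(\mu)-\int(\varphi-u)(t-\theta)\,d\mu^{\mathrm L}+\frac\sigma\Delta\int(\varphi-u)(t-\theta)\,d\nu^-\le0 .
\]
Indeed, $\varphi<u$ and $t\le\theta$ in the first integral, while $\varphi<u$ and $t\ge\theta$ in the second. So $\Cov(\omega_2)\le0$.

The third measure is the remainder $\omega_3=\nu^{\mathrm R}+\mu^{\mathrm R}-\omega_2\ge0$. It has mass $|\nu^{\mathrm R}|$, and
\[
\int\varphi\,d\omega_3=(v|\nu^{\mathrm R}|-\sigma)+(u|\mu^{\mathrm R}|+\sigma)-u|\mu^{\mathrm R}|=v|\nu^{\mathrm R}| .
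\]
Its mean is $v\in J_s$, so $[s,r]$ conceals it.

Finally, concavity gives $|\omega_1|H(v(\omega_1))\ge|\nu^{\mathrm L}|H(v)+|\mu^{\mathrm L}|H(u)$, while $\omega_2$ and $\omega_3$ contribute exactly $|\mu^{\mathrm R}|H(u)$ and $|\nu^{\mathrm R}|H(v)$. The total is at least $|\nu|H(v)+|\mu|H(u)$, as required.
\end{proof}

To prove the upper bound, we absorb the calibration error into the rates, apply Proposition~\ref{prop:uncross}, and then restore the true rates.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Suppose that $\D$ obeys $\I$ with profile $P$. Consider the inequalities $w\cdot(x-x')\ge1$, over all pairs of support points with $x$ in a later band than $x'$. This system is feasible, so by Cramer's rule it has an integer solution $w$ with $\|w\|_2\le W$ and $|w\cdot x|\le W$ on the support. Here $W=2^{\poly(d,b)}$ depends only on $d$ and $b$. Let $t(x)=w\cdot x\in\Z$. We run the algorithm of Theorem~\ref{thm:cal} with accuracy $\eps_0=\eps/60$ and with $2^{-B}\le\eps_0^2/(6W)$, and assume that it succeeds. Let $\kappa=9\eps_0$.

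\paragraph{Removing the Additive Error}
We claim that there are measures $\nu_v\le\D_X$, supported on the level sets $\{h=v\}$ and of total mass at least $1-3\eps_0$, such that
\begin{equation}\label{eq:relative}
\Big|\int(f-v)\,g\,d\nu_v\Big|\le\kappa\int|g|\,d\nu_v\qquad\text{for all }g=g_1t+g_0 .
\end{equation}
Let $\bar\nu_v$ be $c$ times the conditional distribution of $x$ given $h=v$. Discard the values $v$ with $|\bar\nu_v|<1/2$; this loses weighted mass at most $\E[1-c]\le\eps_0$. For the other values there are two cases.

Suppose that a single value of $t$ carries all but $\eps_0$ of the mass of $\bar\nu_v$. We restrict $\bar\nu_v$ to that value, leaving mass at least $1/3$. Inequality~\eqref{eq:cal} with $g=1$ shows that the restriction satisfies $|\int(f-v)\,d\bar\nu_v|\le3\eps_0$. Every $g$ is constant on its support, so~\eqref{eq:relative} holds for it.

Otherwise, note that $|g_1t+g_0|<|g_1|/2$ for at most one integer $t$. Hence $\int|g|\,d\bar\nu_v\ge\eps_0|g_1|/2$. If $|g_0|\ge2W|g_1|$, we also have $\int|g|\,d\bar\nu_v\ge|g_0|/4$. Since $\|g\|_2\le W|g_1|+|g_0|$, it follows that $\int|g|\,d\bar\nu_v\ge\eps_0\|g\|_2/(6W)$ for every $g$ of this form. The last term of~\eqref{eq:cal} is therefore at most $\eps_0\int|g|\,d\bar\nu_v$, and~\eqref{eq:relative} holds for $\bar\nu_v$.

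Taking $\nu_v=\Pr[h=v]\,\bar\nu_v$ proves the claim. At a point with $h(x)=v$, the expected loss is $H(v)+(f(x)-v)s_v$, where $s_v=\ell(\alpha_\ell(v),1)-\ell(\alpha_\ell(v),0)\in[-1,1]$. So~\eqref{eq:relative} with $g=1$ gives
\begin{equation}\label{eq:loss}
\E[\ell(\alpha_\ell(h(x)),y)]\le\sum_v|\nu_v|H(v)+\kappa+3\eps_0 .
\end{equation}

\paragraph{Uncrossing}
By~\eqref{eq:relative}, the functional $g\mapsto\int(f-v)g\,d\nu_v$ has norm at most $\kappa$ on the subspace of $L^1(\nu_v)$ spanned by $1$ and $t$. By the Hahn--Banach theorem, it is represented there by a function $e_v$ with $|e_v|\le\kappa$. Define $\varphi=f-e_v$ on the support of $\nu_v$. With these rates, $\nu_v$ has mean exactly $v$ and covariance exactly $0$. Proposition~\ref{prop:uncross} applies with $J_j=[L_j-\kappa,U_j+\kappa]$. It gives a hierarchy on $[1,m]$ and a decomposition of $\sum_v\nu_v$ into measures $\omega$ with
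\begin{equation}\label{eq:garble}
\sum_\omega|\omega|H(v(\omega))\ge\sum_v|\nu_v|H(v),
\end{equation}
where $v(\omega)$ is the mean of $\varphi$.

\paragraph{Restoring the Rates}
Fix one such $\omega$, concealed by $[l,r]$. Let $u$ be the mean of $f$ under $\omega$, and let $\bar u$ be a point of $I_l\cup I_r$ nearest to $u$. Then $|u-v(\omega)|\le\kappa$ and $|\bar u-u|\le2\kappa$. Suppose that $\bar u\le u$; the other case is symmetric. Remove from $\omega$ the fraction of its restriction to $\{f>\bar u\}$ that makes the integral of $f-\bar u$ over the rest vanish. The rest has $f$-mean $\bar u\in I_l\cup I_r$, unless it is zero. On the removed part, the integral of $|f-\bar u|$ equals $(u-\bar u)|\omega|\le2\kappa|\omega|$. Make each point of the removed part a piece of its own. Evaluated with the true rates $f$, the pieces of $\omega$ have total objective value at least
\[
|\omega|H(\bar u)-2\kappa|\omega|\ \ge\ |\omega|\big(H(v(\omega))-5\kappa\big).
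\]
Likewise, make each point of $\D_X-\sum_v\nu_v$ a piece of its own. Label every piece according to $f$ and record only bands and labels. This gives a decomposition of $P$ into concealed pools, in the sense of Definition~\ref{def:value}. By~\eqref{eq:garble}, $V_\ell(\I,P)\ge\sum_v|\nu_v|H(v)-5\kappa$. Together with~\eqref{eq:loss}, this bounds the loss by $V_\ell(\I,P)+57\eps_0\le V_\ell(\I,P)+\eps$.
\end{proof}

\section{Hiding the Pools: Proof of Theorem~\ref{thm:main}(b)}\label{sec:lower}

Fix an optimal hierarchy and an optimal decomposition $P=\sum_i\omega_i$ with at most $4m$ pools. Write $v_i=v(\omega_i)$. Each pool has a range $[l,r]$ and an \emph{anchor}, which is a band $j\in\{l,r\}$ with $v_i\in I_j$. In this section, constants may depend on $m$ and $\eps$.

Let $n$ be large, $Q=2^n+1$ and $k=\lceil\sqrt{n/\eps}\,\rceil$. A \emph{key} is a vector $\xi$ in the box $\{-(Q-1)/2,\dots,(Q-1)/2\}^n$. We call $a\in\{0,1\}^n$ \emph{good} for $\xi$ if $|\xi\cdot a|\le kQ$. The distribution $\D_\xi$ is generated as follows.
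\begin{enumerate}[leftmargin=*]
\item Draw a triple $(i,j,y)$ with probability $\omega_i(j,y)$, and independently a uniform $a\in\{0,1\}^n$.
\item Let $\zeta\in\{0,\dots,Q-1\}$ be congruent to $\xi\cdot a+j\,\one\{a\text{ is good for }\xi\}$ modulo $Q$.
\item Output the label $y$ and a vector $x$ with one block of coordinates for each pool. Block $i$ lists all monomials of degree at most $D=4m(k+1)$ in $(a,\zeta)$. The other blocks are zero.
\end{enumerate}
The reference distribution $\D_{\mathrm{ref}}$ is defined in the same way, except that $\zeta$ is uniform and independent of everything else. The vector $x$ carries the same information as $(i,a,\zeta)$. Its dimension is at most $4m(n+2)^D=2^{O(\sqrt n\log n)}$, and its entries have $O(nD)$ bits. Given $d$, we may thus take $n=\Theta((\log d/\log\log d)^2)$ and pad $x$ with zeros.

\begin{proposition}\label{prop:obey}
Every $\D_\xi$ obeys $\I$. For at least $11/12$ of the keys, its profile is within total variation distance $\eps$ of $P$.
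\end{proposition}

\begin{proof}
Let $u=\zeta-\xi\cdot a$, an integer with $|u|\le nQ$. Let $G$ be the set of integers of absolute value at most $(k+1)Q$ whose residue modulo $Q$ lies in $[m]$, so that $|G|=D/2$. If $a$ is good, then $u\in G$ and $u\equiv j$. Otherwise $u\equiv0$, so $u\notin G$.

Let $R(u)=\prod_{u'\in G}(u-u')^2$. Let $E_j$ be the polynomial of degree less than $|G|$ that agrees on $G$ with the indicator of the residue $j$. Put $M=(2nQ)^D$. If $a$ is not good, then
\begin{equation}\label{eq:overflow}
1\le R(u)\le M\qquad\text{and}\qquad|E_j(u)|\le M .
\end{equation}
The second bound follows from the Lagrange formula, whose denominators are nonzero integers.

We now choose the thresholds. Give the bands $1$ and $m$ depth $0$. If the hierarchy splits $[l,r]$ at $s$, give $s$ a depth one more than the larger of the depths of $l$ and $r$. Let $\Lambda=4m^2M^2$ and $\lambda_s=\Lambda^{m-\mathrm{depth}(s)}$, and choose thresholds with $\theta_s-\theta_{s-1}=\lambda_s$ for $1<s<m$.

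Fix a pool $i$ with range $[l,r]$, and let $\lambda=\min(\lambda_l,\lambda_r)$. Every band strictly between $l$ and $r$ has length at most $\lambda/\Lambda$. Set $t_l=\theta_l-\lambda/\Lambda$, and $t_j=\theta_{j-1}$ for $l<j\le r$. Then $t_j$ lies in band $j$, and any two of these numbers differ by at most $m\lambda/\Lambda$. If the anchor is $r$, define
\[
F_i(u)=t_r+\sum_{j=l}^r(t_j-t_r)E_j(u)+\frac{\lambda}{2M}R(u).
\]
If $a$ is good, then $F_i(u)=t_j$, where $j$ is the band drawn in the first step. If $a$ is not good, then by~\eqref{eq:overflow} the sum has absolute value at most $m^2\lambda M/\Lambda=\lambda/(4M)$. Hence $0\le F_i(u)-t_r\le3\lambda/4$, and $F_i(u)$ lies in band $r$. If the anchor is $l$, we replace $t_r$ by $t_l$ and negate the last term. When $a$ is not good, we then have $0\le t_l-F_i(u)\le3\lambda/4$, so $F_i(u)$ lies in band $l$.

Each $F_i(\zeta-\xi\cdot a)$ is a polynomial of degree at most $D$ in $(a,\zeta)$. So there is a single vector $w$ with $w\cdot x=F_i(u)$ for all examples. If $a$ is good, $x$ determines $j$ and lies in band $j$, and $\Pr[y=1\mid x]$ is the fraction of label $1$ in band $j$ of $\omega_i$. This belongs to $I_j$. If $a$ is not good, $x$ lies in the anchor band and $\Pr[y=1\mid x]=v_i$, which belongs to the interval of that band. Thus $\D_\xi$ obeys $\I$.

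Conditioned on $a$ being good, the band and the label have distribution $P$. For fixed $a$ and a uniform key, $\xi\cdot a$ has mean zero and variance at most $nQ^2/12$. By Chebyshev's inequality, $a$ fails to be good with probability at most $\eps/12$. By Markov's inequality, $\Pr_a[a\text{ is not good}]\le\eps$ for at least $11/12$ of the keys.
\end{proof}

\begin{proposition}\label{prop:sq}
For every query $q$ and a uniform key $\xi$, we have $\E_\xi\big[(\E_{\D_\xi}[q]-\E_{\D_{\mathrm{ref}}}[q])^2\big]=O(n2^{-n})$.
\end{proposition}

\begin{proof}
View $q$ as a function of $(i,y,a,\zeta)$, and let $\psi$ be $q$ minus its average over $\zeta$. The distribution of $(i,y,a)$ is the same under $\D_\xi$ and $\D_{\mathrm{ref}}$. The quantity to be bounded is therefore
\[
\E\big[\psi(i,y,a,\zeta)\,\psi(i',y',a',\zeta')\big],
\]
where $(i,j,y,a)$ and $(i',j',y',a')$ are drawn independently, and $\zeta,\zeta'$ are formed with the same random key. Except with probability at most $3\cdot2^{-n}$, the vectors $a$ and $a'$ are distinct and nonzero. Fix two draws for which this holds. Since $|\psi|\le2$ and $\psi$ has mean zero over $\zeta$, it suffices to show that $(\zeta,\zeta')$ is within total variation distance $O(n/Q)$ of uniform.

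The matrix with rows $a$ and $a'$ has two distinct nonzero columns. These form a $2\times2$ matrix of determinant $\pm1$. Hence there are $e,e'\in\{-1,0,1\}^n$ with $e\cdot a=e'\cdot a'=1$ and $e\cdot a'=e'\cdot a=0$. In particular, $(\xi\cdot a,\xi\cdot a')$ is uniform modulo $Q$. Define
\[
\Phi(\xi)=\xi+j\,\one\{a\text{ is good for }\xi\}\,e+j'\,\one\{a'\text{ is good for }\xi\}\,e' .
\]
Then $(\zeta,\zeta')\equiv(\Phi(\xi)\cdot a,\Phi(\xi)\cdot a')$ modulo $Q$, so it is enough to show that $\Phi(\xi)$ is nearly uniform on the box.

Call $\xi$ \emph{safe} if each coordinate is more than $2m$ away from $\pm(Q-1)/2$, and both $|\xi\cdot a|$ and $|\xi\cdot a'|$ are more than $m$ away from $kQ$. Each coordinate and each of the two inner products takes any given value with probability at most $1/Q$. So $\xi$ is safe with probability $1-O(n/Q)$. If $\xi$ is safe, then $\Phi(\xi)$ lies in the box, and each of $a,a'$ is good for $\Phi(\xi)$ exactly when it is good for $\xi$. Thus $\xi$ can be recovered from $\Phi(\xi)$. So $\Phi$ maps the safe keys injectively into the box, and $\Phi(\xi)$ is within distance $O(n/Q)$ of uniform.
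\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The family consists of those $\D_\xi$ whose profile is within $\eps$ of $P$. Let $T=2^{n/4}=d^{\Omega(\log d/(\log\log d)^2)}$. Fix the random choices of the algorithm, and answer each query by its mean under $\D_{\mathrm{ref}}$. The queries and the output hypothesis then do not depend on $\xi$. Regard the loss of the output hypothesis as one more query.

By Proposition~\ref{prop:sq}, Chebyshev's inequality and a union bound, all $T+1$ means under $\D_\xi$ are within $1/T$ of those under $\D_{\mathrm{ref}}$, except for an $O(T^3n2^{-n})=o(1)$ fraction of the keys. For all other keys, our answers are valid for $\D_\xi$. Under $\D_{\mathrm{ref}}$ we have $\Pr[y=1\mid x]=v_i$, so every hypothesis has loss at least $\sum_i|\omega_i|H(v_i)=V_\ell(\I,P)$. Its loss under $\D_\xi$ is therefore at least $V_\ell(\I,P)-1/T$. By Proposition~\ref{prop:obey}, the family contains at least $11/12$ of the keys. Averaging over the random choices of the algorithm gives a member of the family on which this happens with probability $1-o(1)$.
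\end{proof}

\section{Application: Optimal Error in Specific Models}\label{sec:app}

We now derive the consequences listed in the introduction. Let $\pi_j$ be the mass of band $j$ under $P$, let $\mu_j$ be its fraction of label $1$, and let $p=\Pr[y=1]$. We write $V$ for the value under misclassification error.

\begin{corollary}[Class-Dependent Massart Noise]
Let $\I=([0,\eta_-],[1-\eta_+,1])$ with $\eta_-,\eta_+<1/2$. Let $C$ be the affine function with $C(\eta_-)=\eta_-$ and $C(1-\eta_+)=\eta_+$. Then $V(\I,P)=\min\{p,1-p,C(p)\}$.
\end{corollary}

\begin{proof}
A pool is concealed exactly when its mean lies in $I_1\cup I_2$. The function $C$ extends a chord of the concave function $H$, so $H\le C$ on $I_1\cup I_2$. Also $H(v)\le v$ and $H(v)\le1-v$. The means of the pools average to $p$, which gives the upper bound. If $p\in I_1\cup I_2$, the single pool $P$ attains it. Otherwise $\mu_1\le\eta_-<p<1-\eta_+\le\mu_2$. The two bands can then be mixed into two pools with means $\eta_-$ and $1-\eta_+$, and these have value $C(p)$.
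\end{proof}

\begin{corollary}[Adversarial Noise in a Slab]
Let $\I=(\{0\},[0,1],\{1\})$. Then $V(\I,P)=\min\{p,1-p,\pi_2\}$.
\end{corollary}

\begin{proof}
A pool with mean $0$ or $1$ contributes nothing. Every other concealed pool lies in $[1,2]$ or $[2,3]$, and every pool in these ranges is concealed. Let $n_0$ and $n_1$ be the masses of the labels $0$ and $1$ in band $2$. The pools in $[1,2]$ contribute at most $n_1$ and those in $[2,3]$ at most $n_0$, so $V\le\pi_2$. As before, $V\le\min\{p,1-p\}$.

If $n_1\le\pi_1$ and $n_0\le\pi_3$, pool the ones of band $2$ with band $1$ and the zeros with band $3$. This has value $\pi_2$. If $n_0>\pi_3$, pool band $3$ with an equal mass of zeros from band $2$, and put everything else in a second pool. This has value $\pi_3+\min\{n_1,\pi_1+n_0-\pi_3\}=\min\{p,1-p\}$. The case $n_1>\pi_1$ is symmetric.
\end{proof}

\begin{corollary}[Distance from the Statistical Optimum]\label{cor:opt}
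If every interval of $\I$ has length at most $\rho$, then $V_\ell(\I,P)\le\sum_j\pi_jH(\mu_j)+2\rho$ for every loss. Moreover, if $L_1<1/2<U_m$, then a polynomial-time SQ algorithm can achieve misclassification error $\opt+\eps$ on all distributions obeying $\I$ if and only if every interval is a point.
\end{corollary}

\begin{proof}
Consider a pool with range $[l,r]$ and mean $v\in I_l$; the case $v\in I_r$ is symmetric. Its label fraction in each band is at least $L_l\ge v-\rho$. These fractions average to $v$, so their mean absolute deviation from $v$ is at most $2\rho$. Splitting the pool by bands therefore lowers its contribution by at most $2\rho$ times its mass. After all pools are split, the objective is at most $\sum_j\pi_jH(\mu_j)$ by concavity. This proves the first claim. If all intervals are points, this sum is the Bayes error, which a halfspace attains. Theorem~\ref{thm:main}(a) then gives error $\opt+\eps$.

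Conversely, suppose that $L_s<U_s$. Then either $s>1$ and $U_s>1/2$, or $s<m$ and $L_s<1/2$. By symmetry, assume the former. Let $P$ have mass $\pi$ in band $1$ with label fraction $L_1$, and mass $1-\pi$ in band $s$ with label fraction $U_s$. For small $\pi>0$, the mean of $P$ exceeds $1/2$ and lies in $I_s$. So $P$ is itself a concealed pool in any hierarchy containing $[1,s]$. Its value exceeds the error of the halfspace separating the two bands by $\pi(1-2L_1)>0$. Theorem~\ref{thm:main}(b), applied with $\eps$ equal to a third of this gap, completes the proof.
\end{proof}

\begin{thebibliography}{CLMMPS15}
\small

\bibitem[BFKV96]{BFKV96} A.~Blum, A.~Frieze, R.~Kannan, and S.~Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. In \emph{FOCS}, 1996.

\bibitem[Bla53]{Bla53} D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24, 1953.

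\bibitem[CKMY20]{CKMY20} S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau. Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. In \emph{NeurIPS}, 2020. arXiv:2006.04787.

\bibitem[CKST24]{CKST24} G.~Chandrasekaran, V.~Kontonis, K.~Stavropoulos, and K.~Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. In \emph{NeurIPS}, 2024. arXiv:2501.09851.

\bibitem[CLMMPS15]{CLMMPS15} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.

\bibitem[Dan16]{Dan16} A.~Daniely. Complexity theoretic limitations on learning halfspaces. In \emph{STOC}, 2016.

\bibitem[DGT19]{DGT19} I.~Diakonikolas, T.~Gouleakis, and C.~Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In \emph{NeurIPS}, 2019.

\bibitem[DK22]{DK22} I.~Diakonikolas and D.~M. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. In \emph{COLT}, 2022.

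\bibitem[DKMR22]{DKMR22} I.~Diakonikolas, D.~M. Kane, P.~Manurangsi, and L.~Ren. Cryptographic hardness of learning halfspaces with Massart noise. In \emph{NeurIPS}, 2022.

\bibitem[DKT21]{DKT21} I.~Diakonikolas, D.~M. Kane, and C.~Tzamos. Forster decomposition and learning halfspaces with noise. In \emph{NeurIPS}, 2021.

\bibitem[DL01]{DL01} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[DTK23]{DTK23} I.~Diakonikolas, C.~Tzamos, and D.~M. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. In \emph{STOC}, 2023. arXiv:2212.03008.

\bibitem[DV04]{DV04} J.~Dunagan and S.~Vempala. Optimal outlier removal in high-dimensional spaces. \emph{Journal of Computer and System Sciences}, 68, 2004.

\bibitem[For02]{For02} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 65, 2002.

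\bibitem[GGKS23]{GGKS23} A.~Gollakota, P.~Gopalan, A.~Klivans, and K.~Stavropoulos. Agnostically learning single-index models using omnipredictors. In \emph{NeurIPS}, 2023.

\bibitem[GKRSW22]{GKRSW22} P.~Gopalan, A.~T. Kalai, O.~Reingold, V.~Sharan, and U.~Wieder. Omnipredictors. In \emph{ITCS}, 2022.

\bibitem[HKRR18]{HKRR18} \'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

\bibitem[HTY24]{HTY24} L.~Hu, K.~Tian, and C.~Yang. Omnipredicting single-index models with multi-index models. arXiv:2411.13083, 2024.

\bibitem[Kal04]{Kal04} A.~T. Kalai. Learning monotonic linear functions. In \emph{COLT}, 2004.

\bibitem[Kea98]{Kea98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45, 1998.

\bibitem[KKKS11]{KKKS11} S.~M. Kakade, A.~T. Kalai, V.~Kanade, and O.~Shamir. Efficient learning of generalized linear and single index models with isotonic regression. In \emph{NIPS}, 2011.

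\bibitem[KS09]{KS09} A.~T. Kalai and R.~Sastry. The Isotron algorithm: High-dimensional isotonic regression. In \emph{COLT}, 2009.

\bibitem[KT91]{KT91} J.~T. Kent and D.~E. Tyler. Redescending M-estimates of multivariate location and scatter. \emph{Annals of Statistics}, 19, 1991.

\bibitem[Mar76]{Mar76} R.~A. Maronna. Robust M-estimators of multivariate location and scatter. \emph{Annals of Statistics}, 4, 1976.

\bibitem[NT22]{NT22} R.~Nasser and S.~Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. In \emph{COLT}, 2022.

\bibitem[Rag08]{Rag08} P.~Raghavendra. Optimal algorithms and inapproximability results for every CSP? In \emph{STOC}, 2008.

\bibitem[Reg05]{Reg05} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. In \emph{STOC}, 2005.

\end{thebibliography}

\end{document}
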